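# Optimal Test of Many Weak Conditional Moment Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine how small a violation of conditional moment inequalities can be detected when it is spread over $K$ weak instruments and the moment functions are unrestricted under the null hypothesis. The answer depends on an integer $k$, the first order at which the moments of the regression function are incompatible with its being nonpositive. The detection threshold for the concentration parameter is $K^{1-1/k}$. Thus, the $\sqrt K$ threshold known for equalities becomes an infinite sequence of thresholds, and the identified set becomes a hierarchy of outer sets. For Hölder alternatives, the minimax rate of testing is $n^{-\tau/(2\tau+d-d/k)}$. One test attains this rate without knowledge of $\tau$ or $k$, up to a logarithm when $k=2$ and exactly otherwise. The test uses weights of both signs and has correct size in finite samples. Tests that are monotone in the responses, as those built on positive kernels are, lose a power of $n$.

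*Keywords:* Conditional Moment Inequalities, Many Weak Instruments, Minimax Rate Optimality.

## 1 Introduction

Revealed preference arguments, interval data and selection problems all lead to conditional moment inequalities (CMI),
$$E[m(X,W,\theta)\mid X]\le 0\quad a.s.,\tag{1.1}$$
where $m$ is a known function with values in $\mathbb R^p$. The values of $\theta$ satisfying (1.1) form the identified set, and a confidence set is obtained by testing (1.1) at each $\theta$. Fix $\theta_0$, and write $Y=m(X,W,\theta_0)$ and $f(x)=E[Y\mid X=x]$. The problem is to test $H_0: f(X)\le0$ a.s. from an iid sample of size $n$.

The usual approach searches for a place where the inequality fails by averaging $Y$ with nonnegative weights. Chetverikov (2012) does so with kernels of many bandwidths, and regards their positivity as essential for controlling size when the smoothness of $f$ is unknown. He obtains two rates. Against $a_nf$ with $f$ fixed, his test is consistent when $a_n\gg(\log n/n)^{1/2}$. Uniformly over certain Hölder classes of order $\tau$ in dimension $d$, it attains the optimal sup-norm rate $(\log n/n)^{\tau/(2\tau+d)}$.

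The first rate depends on the violation staying in one place, and the second is driven by isolated peaks. Neither describes a violation that is comparable in size with the slack but is scattered over the support of $X$. This is the situation under weak identification with many instruments.

A stylized example shows what changes. Let $p=1$, let $X$ take $K$ equally likely values, and let $f$ be of size $\rho$, negative on average, and positive on a fixed fraction of the cells. Locating these cells requires the concentration parameter $n\rho^2$ to be of order $K$, up to logarithms. However, by the Cauchy–Schwarz inequality, $H_0$ implies
$$(E[f(X)^2])^2\le E[f(X)]\,E[f(X)^3],\tag{1.2}$$
and these three moments can be estimated once $n\rho^2\gg K^{2/3}$. So $H_0$ can be rejected long before one can say where it fails.

I show that (1.2) is one step in an infinite sequence, that the sequence is not tied to discrete instruments, and that it exhausts what any test can do. Call the limit distribution of $f(X)/\rho$ the *shape* of the alternative. Its *order* $k$ is the lowest degree of a polynomial that is nonpositive on $\mathbb R^p_-$ and has a positive mean under the shape. There are four main results.

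1. With $K$ instruments, a test that has correct size for all $f\le0$ is consistent if $n\rho^2/K^{1-1/k}\to\infty$. If this ratio tends to zero, no test has nontrivial minimax power. I prove the lower bound both for discrete and for Gaussian instruments. The sample size may be much smaller than $K$.
2. Between consecutive thresholds, the data reveal an outer set $\Theta_k$ instead of the identified set. For intersection bounds, the endpoint of $\Theta_k$ is the largest zero of an orthogonal polynomial.
3. Over Hölder classes, the minimax rate is $n^{-\tau/(2\tau+d-d/k)}$. This is the parametric rate for $k=1$ and the rate of Ingster (1993) for $k=2$. Its exponent tends to Chetverikov's as $k\to\infty$. With one inequality, adaptation to $\tau$ and $k$ costs nothing in the rate.
4. If the shape has a negative mean, monotone tests are polynomially suboptimal, and no useful nonnegative weight function can be learned from the data.

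The test rests on the observation that a weight function needs to be nonnegative only *in expectation*. I multiply series estimators from independent parts of the sample. Each is mostly noise, but suitable combinations of their products are unbiased for a square.

Tests of CMI have been developed by Andrews and Shi (2013), Chernozhukov, Lee and Rosen (2013), Lee, Song and Whang (2013), Armstrong (2015), and Armstrong and Chan (2016); Armstrong (2018) compares their power. Menzel (2014) and Chernozhukov, Chetverikov and Kato (2019) allow the number of inequalities to grow. Dümbgen and Spokoiny (2001) and Juditsky and Nemirovski (2002) derive minimax rates for positivity in the sup-norm and in $L_q$ norms. Up to logarithms these are estimation rates, whereas the rates obtained here are polynomially faster. For equalities, the threshold $\sqrt K$ is due to Chao and Swanson (2005) and Mikusheva and Sun (2022). I am not aware of an earlier counterpart for inequalities.

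Several tools come from elsewhere. Lower bounds by moment matching follow Lepski, Nemirovski and Spokoiny (1999), and thresholds $K^{1-1/k}$ are familiar from collision counting in property testing (Valiant, 2011). Moment matrices and Gauss quadrature are applied to mixtures by Lindsay (1989) and Wu and Yang (2020). Lasserre (2011) bounds the extremum of a function using squared polynomials as weights. Higher-order unbiased estimators appear in Robins et al. (2008).

The closest in spirit are papers that measure effects without locating them. Brennan, Vinayak and Jamieson (2020) and Kline and Walters (2021) do so in parametric mixture models. Kong, Valiant and Brunskill (2020) and Lee et al. (2023) estimate the value of an optimal policy from about $\sqrt K$ observations, the latter through polynomial moments, assuming that the regression is linear. Here size must be controlled without any model, and Theorem 5 shows that this changes the exponent.

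Section 2 gives examples, and Section 3 defines the test. Section 4 contains the main results. Section 5 treats tests with positive weights, and Section 6 concludes. Proofs are in the Appendix.

## 2 Examples

**Intersection Bounds with Many Judges.** Cases are assigned at random to $K$ judges, and each judge provides a lower bound $E[W\mid X]\le\theta$. The sharp bound is the maximum over judges. If the judges differ by little, this is a problem with many weak CMI, with $Y=W-\theta_0$.

**Interval Data.** Suppose that $E[W^*-\theta D\mid X]=0$, and that we observe only brackets $W^L\le W^*\le W^U$. Then $Y=(W^L-\theta_0D,\ \theta_0D-W^U)$. Besides $E[f(X)]\le0$, the null implies $E[f_1(X)f_2(X)]\ge0$. When the brackets coincide, this becomes $E[f_1(X)^2]=0$, the restriction behind the jackknife Anderson–Rubin test.

**Treatment Effects.** In a randomized experiment, let $Y$ be minus the inverse-probability-weighted outcome contrast. Then $H_0$ says that no subgroup defined by $X$ is harmed on average. Suppose that the effect is beneficial on average and happens to be a linear index of $K$ Gaussian covariates, with no sparsity. By Theorem 5, the existence of harm can be established once $n\rho^2\gg K^{2/3}$ if more than 16% of the population is in harmed subgroups. For 4.2% the requirement is $K^{4/5}$, and for 1% it is $K^{6/7}$.

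## 3 The Test

For vectors, matrices and tensors, $|\cdot|$ is the square root of the sum of squared entries, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. The test uses a known probability measure $\lambda$ that approximates the distribution of $X$, and a known bound $\sigma$ on the size of $Y$.

### 3.1 The Test Statistic

Let $\psi(x)\in\mathbb R^K$ be a vector of instruments with $\int\psi\psi'd\lambda=I_K$. If $p=1$, the instruments are arbitrary. If $p>1$, I take them to be the functions $1_c/\sqrt{\lambda(c)}$, where $c$ runs over the cells of a partition. Define
$$g(x)=E[Y\psi(X)']\psi(x),\qquad M_j=E[Y\otimes g(X)^{\otimes(j-1)}].$$
The function $g$ is a series approximation of $f$, and it need not be nonpositive under $H_0$.

If $p=1$, let $\mathcal Q_k$ consist of the polynomials $uq(u)^2$ of degree at most $k$. If $p>1$, let it consist of all polynomials of degree at most $k$ that are nonpositive on $\mathbb R^p_-$. Write $Q(u)=Q_0+\sum_{j=1}^k\langle Q_j,u^{\otimes j}\rangle$ with symmetric tensors $Q_j$. Then $H_0$ implies
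$$Q_0+\sum_{j=1}^k\langle Q_j,M_j\rangle\le0\quad\text{for all }Q\in\mathcal Q_k.\tag{3.1}$$
Indeed, for $p=1$ the left side is $E[f(X)q(g(X))^2]$. For a partition, $g=E[Y1_c(X)]/\lambda(c)\le0$ on the cell $c$, and the left side is $\int Q(g)d\lambda$.

Fix $k\le n/2$. From the first half of the sample, take disjoint blocks $B_0,\dots,B_{k-1}$ of size $N=\lfloor n/(2k)\rfloor$. Put $s^2=\sigma^2/N$, $v(x)=s^2|\psi(x)|^2$, and
$$\hat g_b(x)=\frac1N\sum_{i\in B_b}Y_i\,\psi(X_i)'\psi(x).$$
For $0\le h\le r\le k-1$, let
$$\hat A_{r,h}=\frac{s^h}N\sum_{i\in B_0}Y_i\otimes\hat g_1(X_i)\otimes\dots\otimes\hat g_{r-h}(X_i)\otimes\psi(X_i)^{\otimes h}.$$
An unbiased estimator of $M_{r+1}$ and a measure of its error are
$$\hat M_{r+1}=\hat A_{r,0},\qquad \hat V_{r+1}^2=s^2\int\prod_{b=1}^r(|\hat g_b|^2+v)\,d\lambda+\sum_{h=1}^r|\hat A_{r,h}|^2.$$
The test statistic is
$$\hat T_k=\sup_{Q\in\mathcal Q_k,\ Q\text{ nonconstant}}\ \frac{Q_0+\sum_{j=1}^k\langle Q_j,\hat M_j\rangle}{\sum_{j=1}^k|Q_j|\hat V_j}.$$

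### 3.2 Critical Values

Let $c(k,\gamma)=(3\cdot2^kk^2/\gamma)^k$. The **fixed-instrument test** of size $\alpha$ rejects if $\hat T_k>c(k,2^{-k}\alpha)$ for some $k\le n/2$.

When $X\in[0,1]^d$, the instruments can be chosen from the data. Let $\hat T_{k,l}$ be the statistic based on the partition into $K_l=2^{dl}$ dyadic cubes. Take two disjoint blocks of size $\lfloor n/4\rfloor$ from the second half of the sample. Compute the estimator of $g$ for this partition on each block, and let $U_l$ be the inner product of the two estimators in $L_2(\lambda)$. Define
$$\hat\mu=\max_{l:\,K_l\le n^2}\big(nU_l/\sigma^2-\sqrt{K_l}\log n\big).$$
Put $\hat l_1=0$. For $k\ge2$, let $\hat l_k$ be the largest $l$ with $K_l^{1-1/k}\le\max(\hat\mu,1)$. The **adaptive test** rejects if
$$\hat T_{k,\hat l_k-m}>c\Big(k,\frac{2^{-k}\alpha}{(m+1)(m+2)}\Big)\quad\text{for some }k\le n/2\text{ and }0\le m\le\hat l_k.$$

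### 3.3 Remarks on the Testing Parameters

The measure $\lambda$ and the bound $\sigma$ may be computed from a separate part of the sample, in which case the results apply conditionally on it. If $X$ has a continuous positive density on $[0,1]^d$, a histogram with slowly shrinking bins is an adequate $\lambda$. If $X$ has $K$ balanced cells and $K\log K=o(n)$, so are the cell frequencies. When $K\gg n$, the distribution of $X$ must be known by design or from additional observations on $X$.

The critical values are chosen for a short finite-sample proof. They are very conservative, and I make no claim about optimal constants.

## 4 The Main Results

### 4.1 Assumptions

All objects except $p$, $d$ and $\sigma$ may depend on $n$. I write $C$ for generic constants, $\|\cdot\|_q$ for the norm of $L_q(\lambda)$, and $a_n\ll b_n$ for $a_n/b_n\to0$.

**Assumption 1.** $E[|Y|^2a(X)]\le\sigma^2\int a\,d\lambda$ for all measurable $a\ge0$.

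**Assumption 2.** The instruments are as in Section 3.1, and $\|\psi\|_q\le C_q\sqrt K$ for every $q<\infty$. For the adaptive test, $\lambda$ has a Lebesgue density on $[0,1]^d$ that is bounded above and away from zero, uniformly in $n$.

**Assumption 3.** The distribution of $X$ has a density $w$ with respect to $\lambda$, and $\sup|w-1|\to0$.

Assumption 1 holds if $w(X)E[|Y|^2\mid X]\le\sigma^2$. It allows any form of heteroskedasticity and needs only two moments. Assumption 2 is a balance condition. Assumption 3 is used only for power.

**Definition.** Let $\rho_n>0$ be bounded. A sequence of models has *scale* $\rho_n$ and *shape* $\nu$ if $f(X)/\rho_n$ converges in distribution to $\nu$ and each of its absolute moments is bounded. The *order* of $\nu$ is the smallest degree of a polynomial $Q$ with $Q\le0$ on $\mathbb R^p_-$ and $\int Qd\nu>0$. The order is infinite if there is no such polynomial.

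For $p=1$, define
$$z_j(\nu)=\sup\Big\{\frac{\int uq(u)^2d\nu}{\int q(u)^2d\nu}:\ \deg q<j,\ \int q^2d\nu>0\Big\}.$$
If $\nu$ has more than $j$ support points, Gauss quadrature shows that $z_j(\nu)$ is the largest zero of the $j$-th orthogonal polynomial of $\nu$. By Lemma 1 in the Appendix, the order is $2j-1$, where $j$ is the first index with $z_j(\nu)>0$. In particular, the order is odd when there is one inequality.

### 4.2 Size Properties of the Test

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n\ge4$. Under $H_0$, each of the two tests rejects with probability at most $\alpha$.*

Neither smoothness of $f$ nor any relation between $f$ and the instruments is required.

### 4.3 Consistency with Many Weak Instruments

**Theorem 2.** *Let Assumptions 1–3 hold. Consider a sequence of models with scale $\rho_n$ and a shape of order at most $k$, such that $\|g-f\|_q=o(\rho_n)$ for every $q<\infty$. If $n\rho_n^2\gg K^{1-1/k}$, then the power of the fixed-instrument test tends to one.*

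The condition on $g$ holds if $f$ is in the span of the instruments, provided that either $w=1$ or the instruments come from a partition.

### 4.4 Consistency Against Hölder Classes

Let $[\tau]$ be the largest integer strictly below $\tau>0$. Let $\mathcal F(\tau,L)$ consist of the functions on $[0,1]^d$ whose partial derivatives of order $[\tau]$ are Hölder with exponent $\tau-[\tau]$ and constant $L$. Define
$$\rho_n^*(k)=n^{-\tau/(2\tau+d-d/k)}.$$

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\tau,L>0$. Consider a sequence of models with scale $\rho_n$ and a shape of order at most $k$, such that $f\in\mathcal F(\tau,L)$ and $\sup|f|=O(\rho_n)$. Suppose that $\rho_n\gg\rho_n^*(k)$ if $k\ne2$, and that $\rho_n\gg(\log n/n)^{2\tau/(4\tau+d)}$ if $k=2$. Then the power of the adaptive test tends to one.*

**Remark.** In nonparametric testing, adaptation usually has a price (Spokoiny, 1996). It has none here for $k\ge3$. The second moment of $f$ can be estimated long before the $k$-th, and it reveals which resolution to use.

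### 4.5 Lower Bounds on the Minimax Rate of Testing

In a *binary model*, $X$ has distribution $\lambda$, and $P\{Y=y\mid X\}=2^{-p}(1+f(X)'y)$ for $y\in\{-1,1\}^p$. Such a model has regression function $f$ and satisfies Assumptions 1 and 3 with $\sigma^2=p$. Call a sequence of tests *valid* if its largest rejection probability over the binary models satisfying $H_0$ is at most $\alpha+o(1)$.

**Theorem 4.** *Let $\nu$ be a distribution on $[-1,1]^p$ of order at least $k$, and let $\rho_n\to0$. Suppose that either*

*(i) $\lambda$ is uniform on $K\to\infty$ points and $n\rho_n^2\ll K^{1-1/k}$, or*

*(ii) $\lambda$ is uniform on $[0,1]^d$ and $\rho_n\ll\rho_n^*(k)$.*

*Then, for every valid sequence of tests, there is a sequence of binary models with scale $\rho_n$, shape $\nu$, and $f/\rho_n\in[-1,1]^p$ along which the power is at most $\alpha+o(1)$. In case (ii), $f\in\mathcal F(\tau,L)$, and validity is needed only over null functions in $\mathcal F(\tau,L)$.*

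Theorems 2–4 determine the threshold for every bounded shape. The first consequence concerns confidence sets.

**Corollary 1.** *Let $X$ be uniform on $K\to\infty$ points, and let $\rho_n\to0$. Suppose that, for each $\theta$, the response $m(X,W,\theta)$ satisfies Assumption 1 and has scale $\rho_n$ and a shape $\nu_\theta$ with bounded support. Let $\Theta_k$ be the set of $\theta$ for which the order of $\nu_\theta$ exceeds $k$. These sets decrease to $\{\theta:\nu_\theta(\mathbb R^p_-)=1\}$. If*
$$K^{1-1/k}\ll n\rho_n^2\ll K^{1-1/(k+1)},$$
*then the fixed-instrument test with cell indicators rejects each $\theta\notin\Theta_k$ with probability tending to one. For $\theta\in\Theta_k$, no valid test has asymptotic power above $\alpha$ against all sequences with scale $\rho_n$ and shape $\nu_\theta$.*

**Remark.** In the judge example, let $\nu$ be the limit distribution of the judge-specific bounds in units of $\rho_n$. The sharp bound is the upper endpoint of the support of $\nu$, but the bound that can be certified is $z_j(\nu)$. It equals the mean of $\nu$ when $1\ll n\rho_n^2\ll K^{2/3}$. When $K^{2/3}\ll n\rho_n^2\ll K^{4/5}$, it equals
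$$\text{mean}+\text{standard deviation}\times\big(\varkappa/2+\sqrt{1+\varkappa^2/4}\big),$$
where $\varkappa$ is the skewness. By Lemma 3, there are violations of arbitrarily high order. Hence no power of $K$ below the first suffices to recover the identified set in general.

The second consequence is a minimax theorem for classes defined by norms. Let $p=1$. For a design satisfying Assumptions 2 and 3, let $\mathcal G(\eta,\rho)$ consist of the models satisfying Assumption 1 with
$$f\in\mathcal F(\tau,L),\qquad E[f(X)_+]\ge\rho,\qquad E[f(X)_+]\ge\eta\sup|f|.$$
The last condition is scale invariant, so $\mathcal G(\eta,\rho)$ is a uniform version of the one-directional alternatives $a_nf$. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Put $\eta_{-1}=1$ and, for odd $k\ge1$,
$$\eta_k=\max_{0\le u\le1}\frac{2u}{1+\mathsf T_k(1+2u)}.$$
These numbers decrease to zero: $\eta_1=1/2$, $\eta_3=(2\sqrt3-3)/9\approx0.052$, and $\eta_5\approx0.018$.

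**Corollary 2.** *Let $k$ be odd and $\eta_k<\eta<\eta_{k-2}$. If $\rho_n\gg\rho_n^*(k)$, the adaptive test is uniformly consistent against $\mathcal G(\eta,\rho_n)$. If $\rho_n\ll\rho_n^*(k)$, the design is uniform, and $\sigma\ge1$, then the smallest power of any valid test over $\mathcal G(\eta,\rho_n)$ is at most $\alpha+o(1)$.*

The same thresholds are exact when the instruments enter through a linear index. Let $\zeta_j=z_j(N(0,1))$ be the largest zero of the $j$-th Hermite polynomial, so that $\zeta_1=0$, $\zeta_2=1$, $\zeta_3=\sqrt3$ and $\zeta_4\approx2.33$.

**Theorem 5.** *Let $p=1$, $\lambda=N(0,I_K)$, $K\to\infty$ and $\rho_n\to0$. For a unit vector $\beta$, consider the binary model in which $f(x)$ is $\rho_n(\beta'x-t)$ truncated to $[-1/4,1/4]$. Suppose that $\zeta_{j-1}<t<\zeta_j$ for some $j\ge2$, and put $k=2j-1$.*

*(i) If $n\rho_n^2\gg K^{1-1/k}$, the fixed-instrument test with $\psi(x)=(1,x')'$ is consistent uniformly in $\beta$.*

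*(ii) If $n\rho_n^2\ll K^{1-1/k}$, the smallest power over $\beta$ of any valid test is at most $\alpha+o(1)$.*

The truncation is asymptotically negligible and only keeps $f$ within the range of a binary response. Since $\rho_n$ may vanish arbitrarily slowly, part (i) applies with $n$ polynomially smaller than $K$.

## 5 Tests with Positive Weights

Call a test *monotone* if its rejection probability given the data is nondecreasing in every $Y_i$. This covers supremum and one-sided $L_q$ statistics with nonnegative weights, when variances are treated as known and critical values are least favorable. In particular, it covers the known-variance plug-in test of Chetverikov (2012).

**Theorem 6.** *Let $p=1$, and let $\nu$ be a distribution on $[-1,1]$ with a negative mean. Suppose that either $\lambda$ is uniform on $K\to\infty$ points, $\rho_n\log K\to0$ and $n\rho_n^2\ll K/\log K$; or $\lambda$ is uniform on $[0,1]^d$ and $\rho_n\ll(n\log n)^{-\tau/(2\tau+d)}$.*

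*(i) Every valid sequence of monotone tests has power at most $\alpha+o(1)$ along some sequence of binary models with scale $\rho_n$ and shape $\nu$.*

*(ii) Let $\hat a\ge0$ be any function computed from the sample with $\|\hat a\|_2=1$. Then $\sqrt n\,(\int\hat af\,d\lambda)_+\to0$ in probability along some such sequence.*

*In both parts, $|f|\le\rho_n$, and $f\in\mathcal F(\tau,L)$ when the design is uniform on $[0,1]^d$.*

The quantity in (ii) is the noncentrality that the weight $\hat a$ would have in a new sample of size $n$. If $\nu$ puts mass on $(0,1]$, its order is finite. Theorems 2 and 3 then give consistency at scales that are polynomially smaller than those at which monotone tests, or tests with learned nonnegative weights, begin to work.

## 6 Conclusions

When CMI are many and weak, refuting them is polynomially easier than finding where they fail. The gain is determined by the first moment of the regression function that no nonpositive function can reproduce. This gives exact rate thresholds for discrete instruments, Gaussian instruments and Hölder classes.

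The gain requires the violation to be comparable in size with the slack. It does not extend to isolated peaks, for which multiscale tests remain appropriate, and the two kinds of test can be combined by dividing $\alpha$ between them. I leave open the exact price of adaptation for $k=2$ and the construction of less conservative critical values.

## A Appendix

Section A.1 collects facts on moments. Sections A.2 and A.3 analyze a single statistic $\hat T_k$. Section A.4 compares mixtures of binary models, and Section A.5 proves the theorems. I write $\rho=\rho_n$ and $\mu=n\rho^2$.

### A.1 Polynomials and Moments

**Lemma 1.** *The order of $\nu$ is the smallest $k$ such that $\int Qd\nu>0$ for some $Q\in\mathcal Q_k$. If $\nu$ has bounded support, the order is finite if and only if $\nu(\mathbb R^p_-)<1$.*

*Proof.* For $p>1$, the first claim is the definition. For $p=1$, a polynomial that is nonpositive on $\mathbb R_-$ equals $uS_1(u)-S_0(u)$, where $S_0$ and $S_1$ are sums of squares and neither term has larger degree than the polynomial (Szegő, 1975, Theorem 1.21.2). If its integral is positive, so is that of $uq^2$ for one of the squares $q^2$ in $S_1$.

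If $\nu(\mathbb R_-^p)=1$, the order is clearly infinite. Otherwise $\nu\{u_m>\delta\}>0$ for some $m$ and $\delta>0$. Let $B$ bound the support. Then
$$\int u_m(u_m+B)^{2j}d\nu\ge\delta(B+\delta)^{2j}\,\nu\{u_m>\delta\}-B^{2j+1},$$
which is positive for large $j$. ∎

**Lemma 2.** *Let $\nu$ have order at least $k$, let $\nu_0$ be uniform on $[-1,0]^p$, and let $0<\varepsilon<1$. Then $\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon\nu_0$ has the same moments of orders up to $k-1$ as some finitely supported distribution $\tilde\nu_\varepsilon$ on $\mathbb R^p_-$.*

*Proof.* For $k=1$ there is nothing to match. For $k\ge2$, let $\mathcal M$ be the convex hull of the vectors of monomials of degrees $1,\dots,k-1$ evaluated at points of $\mathbb R^p_-$. The moment vector of $\nu$ is in the closure of $\mathcal M$, since a separating hyperplane would show that the order is below $k$.

The moment vector of $\nu_0$ is interior to $\mathcal M$. Otherwise there would be a nonconstant polynomial $Q\le0$ on $\mathbb R^p_-$ with $\int Qd\nu_0\ge0$, and $Q$ would vanish on a cube. A proper convex combination of a point of the closure and an interior point belongs to $\mathcal M$. ∎

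**Lemma 3.** *Let $p=1$ and let $k$ be odd. The largest value of $\int u_+d\nu$ over distributions on $[-1,1]$ of order greater than $k$ is $\eta_k$, and it is attained. Moreover, $\eta_k\le k^{-2}$.*

*Proof.* The polynomial $Q(u)=\eta_k(\mathsf T_k(1+2u)-1)/2$ is nonpositive on $\mathbb R_-$. Also $u_+\le Q(u)+\eta_k$ on $[-1,1]$. On $[-1,0]$ this holds because $|\mathsf T_k|\le1$ on $[-1,1]$, and on $[0,1]$ it holds by the definition of $\eta_k$. Hence $\int u_+d\nu\le\eta_k$ whenever the order exceeds $k$.

Let $u^*>0$ attain the maximum defining $\eta_k$, and let $u_i=(\cos(i\pi/k)-1)/2$ for $i=0,\dots,k$. Lagrange interpolation gives weights $\pi_i$ of sign $(-1)^i$ such that $P(u^*)=\sum_i\pi_iP(u_i)$ whenever $\deg P\le k$. Taking $P=1$ and $P(u)=\mathsf T_k(1+2u)$ gives $\sum\pi_i=1$ and $\sum|\pi_i|=\mathsf T_k(1+2u^*)$. Therefore the measures
$$\delta_{u^*}+\sum_{i\text{ odd}}|\pi_i|\delta_{u_i}\qquad\text{and}\qquad\sum_{i\text{ even}}\pi_i\delta_{u_i}$$
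have mass $(1+\mathsf T_k(1+2u^*))/2$ and the same first $k$ moments. The second is supported on $\mathbb R_-$. So the first, once normalized, has order greater than $k$ and satisfies $\int u_+d\nu=\eta_k$.

The last claim follows from $\mathsf T_k(1+2u)\ge1+2k^2u$ for $u\ge0$. ∎

### A.2 A Self-Normalized Bound

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $0<\gamma<1$. With probability at least $1-\gamma$, $|\hat M_j-M_j|\le c(k,\gamma)\hat V_j$ for all $j\le k$.*

*Proof.* Fix $j$, put $r=j-1$, and write $\hat A_h=\hat A_{r,h}$. Define
$$A_h=s^hE[Y\otimes g(X)^{\otimes(r-h)}\otimes\psi(X)^{\otimes h}],\qquad e^2=s^2\int(|g|^2+v)^rd\lambda,$$
and $D_h^2=e^2+\sum_{h<i\le r}|A_i|^2$. Note that $A_0=M_j$. I first show that
$$E|\hat A_h-A_h|^2\le2^rD_h^2.\tag{A.1}$$

We have $\hat g_b=g+Z_b\psi$, where the $Z_b$ are independent $p\times K$ matrices with mean zero. By Assumption 1, for $y\in\mathbb R^K$,
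$$E|Z_by|^2\le N^{-1}E[|Y|^2(\psi(X)'y)^2]\le s^2|y|^2.\tag{A.2}$$
In particular, $E|\hat g_b(x)-g(x)|^2\le v(x)$.

Given the blocks $B_1,\dots,B_{k-1}$, the tensor $\hat A_h$ is an average of $N$ iid terms. By Assumption 1, its conditional mean squared deviation from its conditional mean is at most $s^2\int v^h\prod_{b\le r-h}|\hat g_b|^2d\lambda$. The expectation of this bound is at most $e^2$.

Expanding the products shows that the conditional mean is $\sum_SH_S$, where $S$ runs over the subsets of $\{1,\dots,r-h\}$ and $H_\emptyset=A_h$. Up to the order of its factors, $H_S$ is obtained from $s^{-|S|}A_{h+|S|}$ by applying the matrices $Z_b$, $b\in S$, to $|S|$ of the $\psi$-factors. By (A.2) and independence, each application multiplies the expected squared norm by at most $s^2$. So $E|H_S|^2\le|A_{h+|S|}|^2$. The $H_S$ are orthogonal in $L_2$, and at most $2^r$ of them have any given $|S|$. This proves (A.1).

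Let $\kappa^2=2^kk^2/\gamma$. By (A.1) and Markov's inequality, outside an event of probability $\gamma/(2k)$ we have $|\hat A_h-A_h|\le\kappa D_h$ for all $h\le r$. In that case,
$$D_{h-1}^2=D_h^2+|A_h|^2\le3\kappa^2(D_h^2+|\hat A_h|^2).$$
Downward induction from $D_r=e$ gives
$$|\hat M_j-M_j|^2\le\kappa^2D_0^2\le\kappa^2(3\kappa^2)^r\Big(e^2+\sum_{h=1}^r|\hat A_h|^2\Big).\tag{A.3}$$

It remains to bound $e$. For $r=0$, $e=s=\hat V_1$. For $r\ge1$, call $x$ bad if $|\hat g_b(x)-g(x)|^2>\kappa^2v(x)$ for some $b\le r$. Each $x$ is bad with probability at most $k/\kappa^2$. So the bad points carry more than half of the integral defining $e^2$ with probability at most $2k/\kappa^2\le\gamma/(2k)$. At all other points, $|g|^2+v\le3\kappa^2(|\hat g_b|^2+v)$ for each $b\le r$. Hence, outside this second event,
$$e^2\le2(3\kappa^2)^rs^2\int\prod_{b\le r}(|\hat g_b|^2+v)\,d\lambda.$$
Together with (A.3), this gives $|\hat M_j-M_j|^2\le(3\kappa^2)^{2k}\hat V_j^2$ with probability at least $1-\gamma/k$. A union bound over $j$ completes the proof. ∎

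### A.3 Power of a Single Statistic

**Lemma 5.** *Let Assumptions 1–3 hold. Suppose that the models have scale $\rho$ and a shape $\nu$ of order at most $k$, and that $\|g-f\|_q=o(\rho)$ for all $q<\infty$. Then, for large $n$ and all $c\ge1$,*
$$P\{\hat T_k\le c\}\le Cc^2K^{1-1/k}/\mu.$$
*The constant depends only on $\nu$, $k$, $\sigma$, the constants $C_q$, and the bounds on the moments of $f(X)/\rho$.*

*Proof.* We may assume that $R=\mu/K^{1-1/k}\ge1$. Put $F=fw$. Both $F$ and $g$ are within $o(\rho)$ of $f$ in every $L_q(\lambda)$. Therefore
$$\rho^{-j}M_j=\rho^{-j}\int F\otimes g^{\otimes(j-1)}d\lambda\to\int u^{\otimes j}d\nu.$$

Use the notation of the previous proof. Bessel's inequality, applied to one $\psi$-factor, gives for $h\ge1$
$$|A_h|^2\le s^2\int|F|^2|g|^{2(r-h)}v^{h-1}d\lambda.$$
By Hölder's inequality and Assumption 2, this bound and $e^2$ are at most $Cn^{-1}(\rho^2+K/n)^r$. The first term of $\hat V_j^2$ has expectation at most $2^re^2$. So (A.1) yields, for $j\le k$,
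$$\rho^{-2j}E\big[|\hat M_j-M_j|^2+\hat V_j^2\big]\le C\Big(\frac1\mu+\frac{K^{j-1}}{\mu^j}\Big)\le\frac CR.\tag{A.4}$$

By Lemma 1, there is $Q\in\mathcal Q_k$ with $\delta=\int Qd\nu>0$. The polynomial $Q(\cdot/\rho)$ is also in $\mathcal Q_k$, and $Q_0+\sum_j\rho^{-j}\langle Q_j,M_j\rangle\ge\delta/2$ for large $n$. Thus $\hat T_k\le c$ implies
$$\sum_j|Q_j|\rho^{-j}(|\hat M_j-M_j|+c\hat V_j)\ge\delta/2.$$
Markov's inequality and (A.4) give the result. ∎

### A.4 Mixtures of Binary Models

Divide the support of $\lambda$ into $K$ cells of equal probability, and let $c(x)$ be the cell containing $x$. For a function $0\le\omega\le1$ and $\xi=(\xi_1,\dots,\xi_K)$, define
$$f_\xi(x)=\rho\,\omega(x)\,\xi_{c(x)}.\tag{A.5}$$
Let $P_\nu$ be the distribution of the sample when the $\xi_c$ are drawn independently from $\nu$ and the data follow the binary model with regression function $f_\xi$.

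**Lemma 6.** *Let $\nu$ and $\tilde\nu$ be supported on $\{|u|\le B\}$ and have equal moments of orders up to $k-1$. If $a=16pB^2\rho^2\le1/4$, then the Kullback–Leibler divergence of $P_\nu$ from $P_{\tilde\nu}$ is at most $4K(2an/K)^ke^{4an/K}$.*

*Proof.* Condition on the design points. The cells are then independent. Consider a cell with $N_c$ observations, and write $\omega_i=\omega(X_i)$. Let $\bar u$ be the mean of $\tilde\nu$, and take the model with $\xi_c=\bar u$ as the reference measure. The likelihood ratio of the model with $\xi_c=u$ is
$$\prod_i\big(1+(u-\bar u)'\epsilon_i\big),\qquad\epsilon_i=\frac{\rho\omega_iY_i}{1+\rho\omega_i\bar u'Y_i}.$$
Under the reference measure, the $\epsilon_i$ are independent with mean zero, and $|(u-\bar u)'\epsilon_i|\le\sqrt a$.

Let $\Lambda$ and $\tilde\Lambda$ be the integrals of the likelihood ratio with respect to $\nu$ and $\tilde\nu$. Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give $\tilde\Lambda\ge e^{-aN_c}$.

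Expand $\Lambda-\tilde\Lambda$ over subsets $S$ of the observations in the cell. Terms with $|S|<k$ vanish because the moments agree. The remaining terms are orthogonal and bounded by $2a^{|S|/2}$. So the chi-square divergence for the cell is
$$E\frac{(\Lambda-\tilde\Lambda)^2}{\tilde\Lambda}\le4e^{aN_c}\sum_{j\ge k}\binom{N_c}ja^j\le4e^{2aN_c}\binom{N_c}ka^k.$$
Since $N_c$ is binomial with parameters $n$ and $1/K$,
$$E\Big[\binom{N_c}kz^{N_c}\Big]\le(nz/K)^ke^{n(z-1)/K}\quad\text{for }z\ge1.$$
Take $z=e^{2a}\le\min(2,1+4a)$. The Kullback–Leibler divergence is additive over the cells and is bounded in each by the chi-square divergence. The result follows. ∎

### A.5 Proofs of Theorems

**Proof of Theorem 1.** By (3.1), $\hat T_k\le\max_{j\le k}|\hat M_j-M_j|/\hat V_j$ under $H_0$. Lemma 4 gives $P\{\hat T_k>c(k,\gamma)\}\le\gamma$. For both tests, the levels $\gamma$ add up to at most $\alpha$. For the adaptive test, apply the union bound conditionally on the second half of the sample. ∎

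**Proof of Theorem 2.** Apply Lemma 5 with $c=c(k,2^{-k}\alpha)$. ∎

**Proof of Theorem 3.** If $k=1$, some component of the mean of $\nu$ is positive. Then $\hat T_{1,0}$ is at least the corresponding component of $\hat M_1/s$, which tends to infinity in probability because $\mu\to\infty$.

Let $k\ge2$. Rescaling $\rho$ and $\nu$ by a constant, assume that $\rho\le1$. Put $K_*=\rho^{-d/\tau}$. The conditions on $\rho$ imply
$$\mu\gg K_*^{1-1/k}\qquad\text{and}\qquad\mu\gg\sqrt{K_*}\log n.\tag{A.6}$$
For $k\ge3$, the second relation holds because $\rho_n^*(k)$ exceeds $\rho^*_n(2)$ by a power of $n$.

*Approximation.* Let $g_l$ be the function $g$ for the partition of level $l$. It is the $\lambda$-average of $fw$ over each cube, so $\sup|g_l|\le C\rho$. I claim that, for $K_l\ge K_*$,
$$\sup|g_l-f|\le C\rho\,(K_*/K_l)^{\min(\tau,1)/d}+o(\rho).\tag{A.7}$$
For $\tau\le1$, this follows from the Hölder condition and Assumption 3.

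For $\tau>1$, each $x$ lies in a cube of side $\rho^{1/\tau}$ inside $[0,1]^d$. On this cube, the Taylor polynomial of $f$ at $x$ differs from $f$ by at most $C\rho$, and so is itself bounded by $C\rho$. Equivalence of norms on polynomials of degree $[\tau]$ gives $|\nabla f(x)|\le C\rho^{1-1/\tau}$, which implies (A.7).

*The pilot estimate.* Let $\Gamma=E[Y\psi(X)']$ at level $l$. Then $U_l=\langle\Gamma+Z,\Gamma+\tilde Z\rangle$, where $Z$ and $\tilde Z$ are independent with mean zero. By Assumption 1, $E\langle H,Z\rangle^2\le C|H|^2/n$ for every fixed matrix $H$, and $E|Z|^2\le CK_l/n$. Hence
$$E[nU_l]=n\|g_l\|_2^2\le C\mu,\qquad \mathrm{Var}(nU_l)\le C(\mu+K_l).$$
For a large enough constant $C_1$, Chebyshev's inequality gives
$$P\{\hat\mu>C_1\mu\}\le\sum_{l:\,K_l\le n^2}\frac{C(\mu+K_l)}{(\mu+\sqrt{K_l}\log n)^2}\le C\sum_{l:\,K_l\le n^2}\Big(\frac1{\sqrt{K_l}\log n}+\frac1{\log^2n}\Big)\to0.$$

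For a lower bound, note that $\nu\ne\delta_0$ because its order is finite. By (A.7), there is a constant $A$ such that $\|g_l\|_2^2\ge\rho^2/C$ for large $n$ at the first level with $K_l\ge AK_*$. By (A.6), at this level $K_l\le n^2$, $\sqrt{K_l}\log n=o(\mu)$, and $\mathrm{Var}(nU_l)=o(\mu^2)$. So $\mu/C\le\hat\mu\le C\mu$ with probability tending to one.

*Power.* Let $l_n$ be the largest $l$ with $K_l^{1-1/k}\le\mu$. By the previous step, there is a constant $m_0$ such that $|\hat l_k-l_n|\le m_0$ with probability tending to one. Fix $m>m_0$, and put $l=l_n-m$. On that event, the test compares $\hat T_{k,l}$ with a critical value of at most $Cm^{2k}$.

By (A.6), $K_l/K_*\to\infty$, so (A.7) shows that Lemma 5 applies at level $l$. Moreover, $\mu/K_l^{1-1/k}\ge2^{m/2}$. The probability of acceptance is therefore at most $Cm^{4k}2^{-m/2}+o(1)$, where $C$ does not depend on $m$. Let $n\to\infty$ and then $m\to\infty$. ∎

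**Proof of Theorem 4.** Fix $\varepsilon\in(0,1)$, and take $\nu_\varepsilon$ and $\tilde\nu_\varepsilon$ from Lemma 2. In case (i), use (A.5) with the points as cells and $\omega=1$.

In case (ii), $K_*=\rho^{-d/\tau}\to\infty$ and $\mu\ll K_*^{1-1/k}$. Choose integers $J\to\infty$ such that $K=J^d$ satisfies $K\ll K_*$ and $\mu\ll K^{1-1/k}$. Use cubes of side $1/J$ as cells. On each cube, let $\omega$ be a rescaled copy of a fixed smooth function with values in $[0,1]$ that vanishes near the boundary of the unit cube and equals one on a fraction $1-\varepsilon$ of it. If the $\xi_c$ lie in the support of $\nu_\varepsilon$ or $\tilde\nu_\varepsilon$, the Hölder constant of $f_\xi$ is at most $C_\varepsilon\rho J^\tau\to0$. Thus $f_\xi\in\mathcal F(\tau,L)$ for large $n$.

In both cases, Lemma 6 and Pinsker's inequality show that the total variation distance between $P_{\nu_\varepsilon}$ and $P_{\tilde\nu_\varepsilon}$ tends to zero. These statements remain true for some sequence $\varepsilon=\varepsilon_n$ tending to zero slowly enough. The second mixture consists of null models. So the power of a valid test, averaged over $\xi_c\sim\nu_{\varepsilon_n}$, is at most $\alpha+o(1)$.

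The distribution of $f_\xi(X)/\rho$ is within $\varepsilon_n$ in total variation of the empirical distribution of the $\xi_c$. By the law of large numbers, it is within $o(1)$ of $\nu$ in the bounded Lipschitz metric for all $\xi$ in a set of probability $1-o(1)$. This set contains a point at which the power is at most $\alpha+o(1)$. ∎

**Proof of Corollary 1.** Here $g=f$. Combine Lemma 1, Theorem 2, and Theorem 4(i) with $k+1$ in place of $k$. Multiplying $\rho_n$ by a constant places the support of the shape in $[-1,1]^p$ without changing its order. ∎

**Proof of Corollary 2.** Take any sequence of models in $\mathcal G(\eta,\rho_n)$, and use $\sup|f|\ge\rho_n$ as the scale. This scale is bounded by Assumptions 1 and 3. Every subsequence has a further subsequence with a shape $\nu$ on $[-1,1]$, and $\int u_+d\nu\ge\eta>\eta_k$. By Lemma 3, the order of $\nu$ is at most $k$. Theorem 3 gives consistency along this subsequence, which proves the first claim.

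For the second claim, choose $\nu$ of order at least $k$ with $\int u_+d\nu=\eta_{k-2}$. For $k=1$, take $\nu=\delta_1$. For $k\ge3$, use Lemma 3 and the fact that orders are odd. Apply Theorem 4(ii) with scale $\rho_n/\eta$. The resulting models satisfy $\eta\sup|f|\le\rho_n$ and $E[f(X)_+]/\rho_n\to\eta_{k-2}/\eta>1$. So they belong to $\mathcal G(\eta,\rho_n)$ for large $n$. ∎

**Proof of Theorem 5.** Let $\Phi$ be the standard normal distribution. Write $f(x)=\rho G_n(\beta'x)$, where $G_n(z)$ is $z-t$ truncated at $\pm1/(4\rho)$. Then $G_n(z)\to z-t$ in every $L_q(\Phi)$. So the shape is $N(-t,1)$, whose order is $k$. Also $g(x)=\rho(a_n+b_n\beta'x)$ with $a_n\to-t$ and $b_n\to1$. Part (i) follows by applying Theorem 2 to an arbitrary sequence of vectors $\beta$. The proof of part (ii) has three steps.

*Step 1: a null function.* Consider the convex cone of vectors $(\int Gz^id\Phi)_{i=0}^{k-2}$ generated by bounded functions $G\le0$. The vector corresponding to $z-t$ is interior to this cone. Otherwise, a supporting hyperplane would give a nonzero polynomial $P\ge0$ of degree at most $k-2$ with $\int(z-t)Pd\Phi\ge0$. But such a $P$ is a sum of squares of polynomials of degree at most $j-2$, so
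$$\int(z-t)Pd\Phi\le(\zeta_{j-1}-t)\int Pd\Phi<0.$$
A neighborhood of the interior point lies in the convex hull of finitely many points of the cone. Hence, for large $n$, there are uniformly bounded functions $G_n^0\le0$ such that $\Delta_n=G_n^0-G_n$ is orthogonal to all polynomials of degree at most $k-2$.

For unit vectors $\beta$ and $\tilde\beta$ with inner product $R$, the Hermite expansion gives
$$|E[\Delta_n(\beta'X)\Delta_n(\tilde\beta'X)]|\le C|R|^{k-1},\qquad|\mathrm{Cov}(G_n(\beta'X),G_n(\tilde\beta'X))|\le C|R|.\tag{A.8}$$

*Step 2: a more informative experiment.* Draw $\beta$ uniformly from $\{\pm K^{-1/2}\}^K$, and toss a fair coin for each observation. After heads, let $Y_i\in\{-1,1\}$ have conditional mean $2\rho G_n(\beta'X_i)$. After tails, let it have conditional mean $0$ under the alternative and $2\rho\Delta_n(\beta'X_i)$ under the null. These means lie in $[-1,1]$ for large $n$. When the coins are hidden, the regression functions are $f$ and $\rho G_n^0(\beta'x)\le0$, respectively. It therefore suffices to show that the two mixtures merge in total variation when the coins are revealed.

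Condition on the coins. The observations with heads, denoted by $\mathcal D$, have the same joint distribution with $\beta$ under both hypotheses. Under the alternative, the remaining observations are independent of $(\beta,\mathcal D)$. Let $\chi^2(\mathcal D)$ be the chi-square divergence of their null distribution from their alternative distribution, given $\mathcal D$. Computing the second moment of the likelihood ratio and using (A.8), we get
$$1+\chi^2(\mathcal D)\le E[\exp(C\mu|R|^{k-1})\mid\mathcal D],\tag{A.9}$$
where $R$ is the inner product of two independent draws from the posterior of $\beta$ given $\mathcal D$.

*Step 3: the posterior overlap.* Truncating the overlap is a familiar device for planted models; see Bandeira et al. (2022). Let $P_*$ be the distribution of $\mathcal D$ under which the responses are independent of the covariates and have mean $\bar y=2\rho\int G_nd\Phi$. Note that $|\bar y|\le1/2$. Let $\Lambda_\beta$ be the likelihood ratio of $\mathcal D$ given $\beta$ with respect to $P_*$, and let $\bar\Lambda$ be its prior mean. Each observation contributes to $E_*[\Lambda_\beta\Lambda_{\tilde\beta}]$ the factor
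$$1+\frac{4\rho^2}{1-\bar y^2}\,\mathrm{Cov}(G_n(\beta'X),G_n(\tilde\beta'X)).$$
So $E_*[\Lambda_\beta\Lambda_{\tilde\beta}]\le e^{C\mu|R|}$ by (A.8).

For $\delta>0$, the event $\mathcal E=\{\bar\Lambda\ge\delta\}$ fails with probability at most $\delta$. Write $E_\pi$ for the expectation over two independent draws from the prior. For any function $H\ge0$,
$$E[1_{\mathcal E}H(R)]=E_*\big[1_{\mathcal E}\,\bar\Lambda^{-1}E_\pi[H(R)\Lambda_\beta\Lambda_{\tilde\beta}]\big]\le\delta^{-1}E_\pi[H(R)e^{C\mu|R|}].\tag{A.10}$$
Since $\mu^k\ll K^{k-1}$ and $k\ge3$, we can choose $r_n\gg\max(\mu/K,K^{-1/2})$ with $\mu r_n^{k-1}\to0$. Split (A.9) according to whether $|R|\le r_n$, and apply (A.10) to the other part:
$$E[1_{\mathcal E}\chi^2(\mathcal D)]\le e^{C\mu r_n^{k-1}}-1+\delta^{-1}E_\pi\big[1\{|R|>r_n\}e^{2C\mu|R|}\big].$$
For large $n$, $|R|>r_n$ implies $2C\mu|R|\le KR^2/8$. Under the prior, $R$ is an average of $K$ independent signs, so $E_\pi e^{KR^2/4}\le\sqrt2$. The last expectation is therefore at most $\sqrt2\,e^{-Kr_n^2/8}\to0$.

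Thus the total variation distance is at most $\delta+o(1)$, uniformly in the coins. As $\delta$ is arbitrary, the average power over $\beta$ is at most $\alpha+o(1)$. ∎

**Proof of Theorem 6.** Use (A.5) with $\xi_c\sim\nu$. In the discrete case, take $\omega=1$. In the continuous case, $\mu\log n\ll K_*=\rho^{-d/\tau}$. Choose $K=J^d\to\infty$ with $K\le n^2$ and $\mu\log n\ll K\ll K_*$, and take $\omega$ as in the proof of Theorem 4. In both cases, $\mu\log K/K\to0$ and $\rho\log K\to0$.

Condition on the design points. Let $m_{c,i}$ be the posterior mean of $\xi_c$ given $Y_1,\dots,Y_i$. This is a martingale that starts at the mean $\bar u<0$ of $\nu$ and moves only when $X_i$ is in cell $c$. By Bayes' rule, its increment is then
$$\frac{\rho\,\omega(X_i)Y_i\,\mathrm{Var}(\xi_c\mid Y_1,\dots,Y_{i-1})}{1+\rho\,\omega(X_i)Y_i\,m_{c,i-1}},$$
which is at most $2\rho$ in absolute value for large $n$. The maximal Azuma–Hoeffding inequality gives
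$$P\{\max_im_{c,i}>0\}\le\exp\big(-\bar u^2/(8\rho^2N_c)\big),$$
where $N_c$ is the number of observations in the cell. By a Chernoff bound, $\max_cN_c\le2n/K+2\log K$ with probability tending to one, and then $\rho^2\max_cN_c\log K\to0$. A union bound shows that the event $\mathcal E$ that all $m_{c,i}$ are nonpositive has probability tending to one.

For (i), take independent uniform variables $\upsilon_i$ on $[0,1]$. Generate the responses sequentially by setting $Y_i=1$ if and only if
$$\upsilon_i\le\big(1+\rho\,\omega(X_i)\,m_{c(X_i),i-1}\big)/2.$$
This reproduces $P_\nu$. Set $Y_i^0=1$ if and only if $\upsilon_i\le1/2$, which reproduces the null model $f=0$. On $\mathcal E$, $Y_i\le Y_i^0$ for all $i$. So a valid monotone test has average power at most $\alpha+o(1)$.

For (ii), write $\int\hat af_\xi d\lambda=\rho\sum_ca_c\xi_c$, where $a_c=\int_c\hat a\,\omega\,d\lambda\ge0$. By the Cauchy–Schwarz inequality, $\sum_ca_c^2\le1/K$. Given the data, the $\xi_c$ are independent with variances at most one, and on $\mathcal E$ their means are nonpositive. Hence, on $\mathcal E$, the posterior mean of $\sqrt n(\int\hat af_\xi d\lambda)_+$ is at most $\sqrt{\mu/K}\to0$.

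In both parts, a deterministic sequence of values of $\xi$ is selected as at the end of the proof of Theorem 4. ∎
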